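\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ps}{\cP_{\mathrm s}}
\newcommand{\pb}{\cP_{\mathrm b}}
\newcommand{\ns}{N_{\mathrm s}}
\newcommand{\nb}{N_{\mathrm b}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bfseries Breakdown of weighted unbinned maximum likelihood fits\\ at amplitude zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fits with \textit{sWeights} are a standard way to subtract background in Dalitz-plot analyses, and the sandwich formula is the accepted way to obtain their uncertainties. This paper shows that both the estimator and the formula break down when the decay amplitude has a zero, which already happens for one resonance interfering with a constant. With a probability that tends to a strictly positive limit, the weighted likelihood has no local maximum near the true parameters at all. The limit law of the number of maxima is derived. If a maximum exists, it converges at the rate $\sqrt{\ln N/N}$ and its Hessian matrix stays random in the limit. The pulls from the sandwich formula are therefore not Gaussian, and the coverage of three other common prescriptions tends to zero. A covariance formula with correct coverage is given, together with a modified weighted likelihood that always has a maximum and recovers the rate $1/\sqrt N$.
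\end{abstract}

\tableofcontents

\section{Introduction}

Background can be removed from an unbinned fit by assigning an \textit{sWeight}~\cite{splot} to each event and maximising the weighted logarithmic likelihood of the signal model~\cite{sfit}. No background model is needed in the fitted variables, which makes the method attractive for amplitude analyses~\cite{mathad}. Langenbruch~\cite{langenbruch} showed that the uncertainties of such fits should be taken from the sandwich formula, and derived the terms that account for the estimation of the weights. The method has since been extended to more general weight functions~\cite{cows,hybrids}. The covariance formulae rest on a Taylor expansion of the likelihood condition. They presuppose that the score of the signal model has a finite variance for \emph{background} events.

In a Dalitz plot this premise can fail without any fine tuning. The signal density is the squared modulus of a complex function on a plane. Such a function can have isolated zeros, and a small change of the model moves a simple zero without removing it. There is almost no signal next to a zero, but there are background events of both positive and negative weight. Each of them makes the likelihood singular when the zero passes over it.

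It is known that negative weights can make an objective function unbounded~\cite{borisyak}. This alone would be harmless if there were a well-behaved local maximum next to the true value, as there is for Gaussian mixtures. Here it is shown that such a maximum need not exist, and the asymptotic theory that replaces the usual one is derived. Under the assumptions of Sec.~\ref{sec:setting}, the findings are the following.
\begin{enumerate}[label=(\alph*)]
\item A fixed positive fraction of samples has no local maximum near the true parameters, however large the samples are.
\item The remaining samples give an estimator with errors of order $\sqrt{\ln N/N}$ and a random limiting Hessian matrix. None of the covariance formulae compared in Ref.~\cite{langenbruch} is then asymptotically correct.
\item Correct coverage is obtained by using the Fisher information of the model in place of the Hessian matrix. Existence and the usual rate are restored by a small change of the likelihood.
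\end{enumerate}

Locally, the weighted likelihood resembles the time-delay function of a random field of gravitational lenses, and several ingredients have counterparts in that subject. These are the Cauchy law of the shear~\cite{nityananda}, the logarithmic growth of the deflection variance~\cite{katz}, the mean number of minimum images~\cite{wambsganss,granot,petters}, and the region without images behind a single negative mass~\cite{cramer}. In the random lens fields of these works all masses are positive, and a macroscopic minimum always contains a microscopic one. Counting the local optima of an objective function by their intensity goes back, in statistics, to Ref.~\cite{skovgaard}. Such counting formulae give expectation values. The full limit law and the statement (a) are obtained below from an exact change of variables on the space of samples.

Section~\ref{sec:setting} states the main theorem and its consequences for the usual uncertainty estimates. The theorem is proved in Sec.~\ref{sec:derivation}, with three technical steps deferred to the appendices. The modified fit is described in Sec.~\ref{sec:repair}, two examples are worked out in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusions} concludes.

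\section{Weighted fits and amplitude zeros}
\label{sec:setting}

The control variable $x$ ranges over a compact set $X\subset\R^2$. The signal density $\cP(x;\lambda)=|A(x;\lambda)|^2$ is normalised for every value of the real parameters $\lambda\in\R^{N_P}$. A smooth positive efficiency can be absorbed into the complex amplitude $A$. The true parameter value is taken to be $\lambda=0$, and $A_0$ and $\cP_0$ denote the functions at this value. The symbol $\nabla$ applied to $A$ or $\cP$ refers to $\lambda$. The $N$ events $(x_e,y_e)$, where $y$ is the discriminating variable, are independent with density
\[
 f\,\cP_0(x)\ps(y)+(1-f)\,h(x)\pb(y),\qquad 0<f<1 .
\]
The expected yields are $\ns=fN$ and $\nb=(1-f)N$. The weighted logarithmic likelihood $\sum_e w_e\ln\cP(x_e;\lambda)$ is defined wherever no $A(x_e;\lambda)$ vanishes. In terms of the score $s=\nabla\ln\cP=2\re(\nabla A/A)$ and $\x=(x_1,\dots,x_N)$, let
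\[
 g(\x,\lambda)=\sum_e w_e\,s(x_e;\lambda),\quad H=\frac{\partial g}{\partial\lambda},\quad
 D=\sum_e w_e^2\,ss^T,\quad W=-\sum_e w_e^2\,\nabla^2\ln\cP .
\]
The Fisher information of the signal model, $F(\lambda)=\int ss^T\cP\,\dd x$, is finite because $|s|^2\cP\le4|\nabla A|^2$. We write $F=F(0)$ and make four assumptions.

\begin{enumerate}[label=(A\arabic*)]
\item $A$ and its first three derivatives in $\lambda$ are continuous in $(x,\lambda)$, and $F$ is positive definite. The amplitude $A_0$ has exactly $k\ge1$ zeros $z_1,\dots,z_k$, all in the interior of $X$. Near $(z_j,0)$ the amplitude is smooth, and $J_j=|\det\partial(\re A_0,\im A_0)/\partial x|$ is positive at $z_j$.
\item The fit can move the zeros independently. That is, with $a_j=\nabla A(z_j;0)\in\CC^{N_P}$, the map $u\mapsto(a_1\cdot u,\dots,a_k\cdot u)$ takes $\R^{N_P}$ onto $\CC^k$.
\item The density $h$ is bounded, and is smooth and positive near each $z_j$. The ratio $\ps/\pb$ is bounded.
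\item The weights are $w_e=\hat w(y_e)$, where the function $\hat w$ may depend symmetrically on $y_1,\dots,y_N$. There is a bounded function $w$ with $\int w\ps\,\dd y=1$, $\int w\pb\,\dd y=0$ and $\sup|\hat w-w|=O_p(N^{-1/2})$. The law $\nu$ of $w(y)$ for background events satisfies $\nu([-\epsilon,\epsilon])\le C\epsilon$ and $\nu((-\epsilon,0))>0$ for all $\epsilon>0$.
\end{enumerate}

Here and below $C$ denotes a constant that may change from line to line, and $\langle\cdot\rangle$ denotes the average over $\nu$. Assumption (A2) holds in an isobar model if the partial amplitudes with free complex couplings, evaluated at the zeros, form a matrix of rank $k$. Assumption (A4) allows \textit{sWeights} from a regular mass fit, with or without nuisance parameters, and other weight functions of $y$ such as those of Ref.~\cite{cows}. The conditions on $\nu$ hold if $\pb$ is continuous and positive on a compact interval and $w$ is continuously differentiable with only simple zeros.

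\subsection{Asymptotic behaviour in the presence of zeros}

The limit is described by the background events next to the zeros. Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes of points $(\zeta,w)\in\CC\times\R$ with intensities
\[
 \beta_j\,\dd^2\zeta\,\nu(\dd w),\qquad \beta_j=\frac{\nb\,h(z_j)}{\ns\,J_j}.
\]
We identify $\CC$ with $\R^2$. By (A2) there are linear coordinates $u=(t,v)$ with $t_j=a_j\cdot u$ and $u^TFu=t^TQt+|v|^2$, where $Q$ is positive definite. Define a random function on $\CC^k$ by
\begin{equation}
 \ell(t)=-\tfrac12t^TQt+\sum_{j=1}^k\ \sum_{(\zeta,w)\in\Pi_j}w\Bigl[\ln\bigl|1+t_j/\zeta\bigr|^2-2\re(t_j/\zeta)\Bigr].
 \label{eq:ell}
\end{equation}
Sums over $\Pi_j$ are taken in order of increasing $|\zeta|$. The quadratic term of the inner sum is $-\re(\gamma_jt_j^2)$ with $\gamma_j=\sum_{\Pi_j}w/\zeta^2$. This series converges, since $\langle w\rangle=0$ makes its tail an $L^2$-bounded martingale. The remaining terms are $O(|\zeta|^{-3})$ and converge absolutely.

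The exponential formula for Poisson sums, together with $\int_0^\infty(1-\cos r)r^{-2}\dd r=\pi/2$, gives $E\exp(i\re\bar\tau\gamma_j)=\exp(-c_j|\tau|)$ with $c_j=\pi\beta_j\langle|w|\rangle$. The $\gamma_j$ thus have the Cauchy densities
\begin{equation}
 \frac{c_j}{2\pi\,(c_j^2+|\gamma_j|^2)^{3/2}} .
 \label{eq:cauchy}
\end{equation}
Let $\Gamma(\gamma)$ be the symmetric matrix with $u^T\Gamma u=2\re\sum_j\gamma_j(a_j\cdot u)^2$, and put
\begin{equation}
 \Delta=\frac{\det(F+\Gamma)}{\det F}\,\ind\{F+\Gamma>0\},\qquad
 \Omega=2\pi\langle w^2\rangle\sum_j\beta_j\re(a_j\bar a_j^T).
 \label{eq:delta}
\end{equation}
By (A2), $\Delta$ is a bounded function of $\gamma$ with compact support.

In the following, a \emph{maximum} is any stationary point with negative semidefinite Hessian matrix. This includes every finite local maximum. Let $K_*$ be the number of maxima of $\ell$, which is shown below to be finite. If $\Delta>0$, then $t=0$ is one of them.

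Put $\delta_N^0=\ln N/\sqrt{\ns}$, and let $\delta_N\ge\delta_N^0$ tend to zero arbitrarily slowly. Let $\cM_N$ be the set of maxima of the weighted likelihood in $|\lambda|<\delta_N$, and let $K_N$ be their number.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A4).
\begin{enumerate}[label=(\roman*)]
\item $K_N$ converges in distribution to a random variable $K$ with
\begin{equation}
 \Pr(K=n)=\frac1n\,E\bigl(\Delta\,\ind\{K_*=n\}\bigr)\quad(n\ge1),\qquad E(K)=E(\Delta).
 \label{eq:lawK}
\end{equation}
The diameter of $\cM_N$ is $O_p(N^{-1/2})$.
\item $0<\Pr(K=0)<1$.
\item Given $K_N\ge1$, draw $\hat\lambda$ uniformly from $\cM_N$ and evaluate $H$, $D$ and $W$ there. Then, in distribution,
\[
 \Bigl(\sqrt{\ns/\ln N}\;\hat\lambda,\ -\frac{H}{\ns},\ \frac{D}{\ns\ln N}\Bigr)\longrightarrow\bigl(Z,\ F+\Gamma(\hat\gamma),\ \Omega\bigr).
\]
Here $Z$ is centred Gaussian with covariance $F^{-1}\Omega F^{-1}$. The vector $\hat\gamma$ is independent of $Z$ and has the law of $\gamma$ reweighted by $(\Delta/K_*)/E(\Delta/K_*)$, where $0/0=0$. Moreover, $W$ and $\sum_e|s(x_e;\hat\lambda)|$ are $O_p(N)$.
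\end{enumerate}
\end{theorem}

Since $\delta_N$ may tend to zero arbitrarily slowly, part (ii) implies that \emph{no consistent estimator is a local maximum of the weighted likelihood with probability tending to one}. Equations~\ref{eq:cauchy}--\ref{eq:lawK} also give the computable bound $\Pr(K\ge1)\le E(\Delta)\le C\prod_jc_j^{-2}$, where $C$ depends only on $Q$. At large background levels a maximum is therefore the exception.

\subsection{Consequences for the usual uncertainty estimates}

Consider a linear combination $b\cdot\lambda$ with $\sigma^2=b^TF^{-1}\Omega F^{-1}b>0$. This excludes only the proper subspace on which $a_j\cdot F^{-1}b=0$ for all $j$. For a covariance estimate $\bm C$ the pull is $b\cdot\hat\lambda/\sqrt{b^T\bm Cb}$.

\begin{corollary}
\label{cor:coverage}
Under the conditions of Theorem~\ref{thm:main}(iii) the following holds.
\begin{enumerate}[label=(\alph*)]
\item For the inverse Hessian matrix $-H^{-1}$, for scaled weights $-H^{-1}\sum w_e^2/\sum w_e$, and for the squared correction $H^{-1}WH^{-1}$, the coverage of an interval of any fixed number of standard deviations tends to zero.
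\item For the sandwich formula $H^{-1}DH^{-1}$ the pull converges to $Z_0/\sqrt R$. Here $Z_0$ is standard normal and
\[
 R=\sigma^{-2}\,b^T\bigl(F+\Gamma(\hat\gamma)\bigr)^{-1}\Omega\bigl(F+\Gamma(\hat\gamma)\bigr)^{-1}b
\]
is independent of $Z_0$ and has no atoms. The limit is not a Gaussian of any width.
\item The pull converges to a standard normal variable for
\begin{equation}
 \bm C=\Bigl(\sum_ew_e\Bigr)^{-2}F(\hat\lambda)^{-1}\,D\,F(\hat\lambda)^{-1}.
 \label{eq:corrected}
\end{equation}
\end{enumerate}
Statements (a) and (c) hold for every measurable choice of $\hat\lambda\in\cM_N$.
\end{corollary}

\begin{proof}
The three matrices in (a) are $O_p(1/N)$, whereas $\sqrt{\ns/\ln N}\,b\cdot\hat\lambda$ has a non-degenerate Gaussian limit.

The limit in (b) follows from the theorem. As a function of $\hat\gamma$, the ratio $R$ is rational, equals one at zero, and tends to zero when all $|\hat\gamma_j|\to\infty$. Since $\hat\gamma$ has a density, $R$ has no atoms. By uniqueness of Laplace transforms, the characteristic function $E\exp(-\tau^2/2R)$ is Gaussian only for constant $R$.

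Part (c) follows because $\sum w_e/\ns\to1$, and $F(\lambda)\to F$ as $\lambda\to0$ by dominated convergence. The last statement holds because $K_N$ is tight and the diameter of $\cM_N$ is $O_p(N^{-1/2})$.
\end{proof}

The terms that Ref.~\cite{langenbruch} adds for the estimation of the weights do not cure (b). For a regular mass fit they involve the score only through sums of $s(x_e;\hat\lambda)$ with bounded coefficients. They therefore contribute $O_p(1/N)$ to a variance of order $\ln N/N$.

\section{Derivation of the limit law}
\label{sec:derivation}

The idea is to move the events along with the zeros, in a way that does not change their distribution. The likelihood condition then becomes regular and has a single solution. A change of variables relates this solution to all maxima of the original likelihood. ``With high probability'' means with probability tending to one. By (A4) we may assume that the $w_e$ are uniformly bounded.

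\subsection{Moving the events with the zeros}

Fix small disjoint discs $B_j$ around the $z_j$. For small $\lambda$ the amplitude has exactly one zero $z_j(\lambda)$ in each disc and no others. Its modulus is comparable to the distance from the nearest zero. Given all $y_e$, the weights are fixed and the $x_e$ are independent with densities $p_{\varrho_e}$, where $p_\varrho=\varrho\cP_0+(1-\varrho)h$ and $\varrho_e$ is the signal probability given $y_e$. By (A3), $\varrho_e\le\bar\varrho<1$.

\begin{lemma}
\label{lem:transport}
For small $\lambda$ and $\varrho\in[0,\bar\varrho]$ there are diffeomorphisms $T_\lambda^\varrho$, smooth in $(x,\lambda,\varrho)$, that preserve the measure $p_\varrho\,\dd x$ and map $z_j$ to $z_j(\lambda)$. They are the identity for $\lambda=0$ and outside the discs.
\end{lemma}

\begin{proof}
Put $z_j$ at the origin. In the coordinates $\xi=\bigl(x^{(1)},\int_0^{x^{(2)}}p_\varrho(x^{(1)},r)\,\dd r\bigr)$ the measure becomes $\dd^2\xi$. Let $\mu$ be the $\xi$-coordinate of $z_j(\lambda)$, and let $\chi$ be a smooth function of small support that equals one near the origin. The flow of the Hamiltonian $\chi(\xi)(\mu_1\xi_2-\mu_2\xi_1)$ preserves area. For small $\mu$ it takes $0$ to $\mu$ in unit time.
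\end{proof}

We suppress $\varrho$ and write $T_\lambda\x=(T_\lambda^{\varrho_e}x_e)_e$. The function $A(T_\lambda x;\lambda)$ vanishes at $x=z_j$ for all $\lambda$, so its derivative in $\lambda$ is $O(|A_0(x)|)$. Hence
\begin{equation}
 A(T_\lambda x;\lambda)=A_0(x)\bigl(1+O(|\lambda|)\bigr),\qquad
 \psi(x,\varrho,\lambda):=\frac{\partial}{\partial\lambda}\bigl[s(T_\lambda x;\lambda)\bigr]=O\bigl(1/|A_0(x)|\bigr).
 \label{eq:follow}
\end{equation}
The singularity of $\psi$ is integrable, unlike that of $\nabla^2\ln\cP$. Define
\[
 \tilde g(\x,\lambda)=g(T_\lambda\x,\lambda),\qquad \tilde H=\partial\tilde g/\partial\lambda=\sum_ew_e\,\psi(x_e,\varrho_e,\lambda).
\]
Let $F_{\min}$ be the smallest eigenvalue of $F$ and $C_0$ a large constant. Consider samples $\x$ that avoid the $z_j$ and satisfy
\begin{equation}
 \sup_{|\lambda|\le\delta_N}\|\tilde H/\ns+F\|<F_{\min}/2,\qquad \sum_e|w_e|/|A_0(x_e)|<C_0N .
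 \label{eq:good}
\end{equation}
For these $-\tilde g$ is strongly monotone in $\lambda$, so $\tilde g$ has at most one zero $\tilde\lambda$ in $|\lambda|<\delta_N$. Let $\cG$ be the set of such samples for which the zero exists. Finally, put $\zeta_e=\sqrt{\ns}\,A_0(x_e)$.

\begin{lemma}
\label{lem:regular}
In probability, $\tilde H/\ns\to-F$ uniformly in $|\lambda|\le\delta_N$, and $\Pr(\x\in\cG)\to1$. The vector $\sqrt{\ns/\ln N}\,\tilde\lambda$ converges in distribution to $Z$. For each fixed $r$ it is asymptotically independent of the events with $|\zeta_e|\le r$. Evaluated at $(T_{\tilde\lambda}\x,\tilde\lambda)$, the matrix $D/(\ns\ln N)$ tends to $\Omega$ in probability, and $W$ and $\sum_e|s|$ are $O_p(N)$.
\end{lemma}

\begin{proof}
Since $T_\lambda$ preserves the conditional law of $x$, and $\langle w\rangle=0$,
\[
 E\bigl(w(y)s(T_\lambda x;\lambda)\bigr)=f\int\bigl(\cP_0(x)-\cP(x;\lambda)\bigr)s(x;\lambda)\,\dd x=-fF\lambda+o(|\lambda|).
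\]
The last step uses that $s(\cdot;\lambda)\to s(\cdot;0)$ in $L^1$. By Eq.~\ref{eq:follow} we may differentiate under the expectation, and $E(w\psi)=-fF$ at $\lambda=0$. The first claim follows from the law of large numbers and dominated convergence.

Next consider $\tilde g(\x,0)=\sum w_es(x_e;0)$. As $\sum|s|=O_p(N)$, replacing $w_e$ by $w(y_e)$ changes it by $O_p(\sqrt N)$. The terms then have mean zero. Put $r_N=(\ln N)^{1/4}$. The terms with $|\zeta_e|\le r_N$ have expected total modulus $O(r_N\sqrt N)=o(\sqrt{N\ln N})$. Each other term is $O(\sqrt N/r_N)$. The angular average of $4\re(a/\zeta)\re(a/\zeta)^T$ is $2\re(a\bar a^T)/|\zeta|^2$, so the second moments of these terms add up to
\[
 \ns\langle w^2\rangle\sum_j2\beta_j\re(a_j\bar a_j^T)\int_{r_N<|\zeta|<\sqrt N}\frac{\dd^2\zeta}{|\zeta|^2}+O(N)=\ns\ln N\,\bigl(\Omega+o(1)\bigr).
\]
By Lindeberg's theorem, $\tilde g(\x,0)/\sqrt{\ns\ln N}$ is asymptotically Gaussian with covariance $\Omega$. The same argument applies conditionally on the events with $|\zeta_e|\le r$.

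In particular $\tilde g(\x,0)=o_p(N\delta_N)$. With high probability $\lambda\cdot\tilde g<0$ on the sphere $|\lambda|=\delta_N$, so there is a zero inside. It satisfies $\tilde\lambda=(F^{-1}+o_p(1))\,\tilde g(\x,0)/\ns$.

With probability $1-O(\epsilon^2)$ no event has $|\zeta_e|\le\epsilon$. Sum over the other events at $\lambda=0$ with weights $w(y_e)$. The entries of $D$ and $W$ then have variance $O(N^2/\epsilon^2)$. The mean of $D$ is $\ns\ln N(\Omega+o(1))$ as above. The mean of $W$ is $O(N)$, because its leading singularity $\zeta^{-2}$ has angular average zero. Also $\sum|A_0(x_e)|^{-2}=O_p(N\ln N)$. By Eq.~\ref{eq:follow}, restoring the weights and passing to $(T_{\tilde\lambda}\x,\tilde\lambda)$ therefore changes $D$ and $W$ by $o_p(N)$. The bound on $\sum|s|$ also follows from Eq.~\ref{eq:follow}.
\end{proof}

\subsection{An exact formula for the maxima}

We first note what the condition $H\le0$ implies. In $B_j$ we have $\nabla A(x;\lambda)=a_j(\lambda)+O(|A(x;\lambda)|)$, where $a_j(\lambda)=\nabla A(z_j(\lambda);\lambda)$. With $S_j=\sum_{x_e\in B_j}w_e/A(x_e;\lambda)^2$ this gives, for unit vectors $u$,
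\[
 u^THu=-2\re\sum_jS_j\,(a_j(\lambda)\cdot u)^2+O\Bigl(\sum_e\frac{|w_e|}{|A(x_e;\lambda)|}\Bigr).
\]
By (A2) one can give $a_j(\lambda)\cdot u$ any phase while the other $a_i(\lambda)\cdot u$ vanish. Therefore
\begin{equation}
 H\le0\quad\Longrightarrow\quad\max_j|S_j|+\|H\|\le C\sum_e\frac{|w_e|}{|A(x_e;\lambda)|}.
 \label{eq:harmonic}
\end{equation}

For $\x\in\cG$ put $\Xi(\x)=T_{\tilde\lambda}\x$. By construction, $\tilde\lambda$ is a stationary point of the likelihood of the sample $\Xi(\x)$. Let $\cM_N'(\x)$ consist of those $\lambda\in\cM_N(\x)$ for which $T_\lambda^{-1}\x\in\cG$.

\begin{lemma}
\label{lem:count}
For every measurable $\Phi\ge0$, which may also depend on the $y_e$,
\begin{equation}
 E\sum_{\lambda\in\cM_N'}\Phi(\x,\lambda)=E\Bigl(\Delta_N\,\Phi\bigl(\Xi(\x),\tilde\lambda\bigr)\Bigr),\qquad
 \Delta_N=\frac{|\det H|}{|\det\tilde H|}\,\ind\{\x\in\cG,\ H\le0\},
 \label{eq:count}
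\end{equation}
where $H$ is evaluated at $(\Xi(\x),\tilde\lambda)$ and $\tilde H$ at $(\x,\tilde\lambda)$. Moreover, $\Delta_N\le C$.
\end{lemma}

\begin{proof}
Condition on all $y_e$ and on the events outside the discs, which are not moved. In the remaining coordinates $\cG$ is open and $\Xi$ is continuously differentiable. Write $T'=\partial(T_\lambda\x)/\partial\x$, $U=\partial(T_\lambda\x)/\partial\lambda$ and $g'=\partial g/\partial\x$. Then $\tilde H=H+g'U$ and $\partial\tilde\lambda/\partial\x=-\tilde H^{-1}g'T'$. Hence
\[
 \det\frac{\partial\Xi}{\partial\x}=\det\bigl(1-U\tilde H^{-1}g'\bigr)\det T'
 =\det\bigl(1-\tilde H^{-1}g'U\bigr)\det T'=\frac{\det H}{\det\tilde H}\,\det T' .
\]
The joint density $p$ of the events satisfies $p(\Xi(\x))|\det T'|=p(\x)$ by Lemma~\ref{lem:transport}. The preimages under $\Xi$ of a sample $\x'$ correspond one to one to its stationary points $\lambda$ with $|\lambda|<\delta_N$ and $T_\lambda^{-1}\x'\in\cG$. Equation~\ref{eq:count} is thus the area formula, that is, the change of variables formula with preimages counted. The bound on $\Delta_N$ follows from Eqs.~\ref{eq:follow}--\ref{eq:harmonic}.
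\end{proof}

No maximum is missed by this formula, as is shown in App.~\ref{app:all}.

\begin{lemma}
\label{lem:all}
With high probability $\cM_N'=\cM_N$.
\end{lemma}

It follows that $K_N$ is tight. Taking $\Phi=\ind\{|\lambda|\ge\delta_N^0\}$ and using Lemma~\ref{lem:regular} shows that with high probability all maxima lie in $|\lambda|<\delta_N^0$. For the rest of this section we may therefore set $\delta_N=\delta_N^0$.

\subsection{The likelihood as seen from a maximum}

The next two lemmas are proved in Apps.~\ref{app:local} and~\ref{app:limit}. Put
\[
 G_N(u)=\ns^{-1/2}\bigl[g(T_\lambda\x,\lambda+u/\sqrt{\ns})-g(T_\lambda\x,\lambda)\bigr].
\]

\begin{lemma}
\label{lem:local}
The samples and the processes $\Pi_j$ can be defined on one probability space so that the following holds with high probability. In $|\zeta|\le N^{0.1}$, the points of $\Pi_j$ are the pairs $(\zeta_e,w(y_e))$ with $x_e\in B_j$. For all $|\lambda|\le\delta_N^0$ and $|u|\le2\ln N$:
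\begin{enumerate}[label=(\alph*)]
\item if $|\zeta+t_j|\ge N^{-0.02}$ for all $j$ and all points of $\Pi_j$, then $G_N$ and $\partial G_N/\partial u$ differ by at most $N^{-0.05}$ from the gradient and the Hessian matrix of $\ell(t)-|v|^2/2$;
\item otherwise $\partial G_N/\partial u$, if defined, is not negative semidefinite.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:limit}
Almost surely, $\ell$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $M$, the set where $|\nabla\ell|\le M$ and $\nabla^2\ell\le M$ is bounded. It stays within a common bounded set if any one term $w\ln|\zeta+t_j|^2$ with $(\zeta,w)\in\Pi_j$ is subtracted from $\ell$.
\item All stationary points are non-degenerate, and $K_*<\infty$.
\item Suppose that $t=0$ is a maximum. For each sufficiently small $\epsilon>0$ and all $(\zeta,w)$ in a neighbourhood of $(0,-\epsilon)$, the function $\ell(t)+w\ln|\zeta+t_1|^2$ has at most $K_*-1$ maxima, all non-degenerate.
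\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
Apply Lemma~\ref{lem:local} with $\lambda=\tilde\lambda$. Then $G_N$ is the rescaled gradient of the likelihood of $\Xi(\x)$. The region $|\tilde\lambda+u/\sqrt{\ns}|<\delta_N^0$ lies in $|u|\le2\ln N$, and with high probability it contains $|u|\le\frac12\ln N$.

By Lemmas~\ref{lem:local} and~\ref{lem:limit}(a), the maxima in this region stay bounded in $u$, avoid the singularities of $\ell$, and accumulate only at maxima of $\ell(t)-|v|^2/2$. The latter are non-degenerate, so exactly one maximum converges to each of them. Thus the sample $\Xi(\x)$ has $K_*$ maxima with high probability, at mutual distances $O_p(N^{-1/2})$. Taking $u=0$ gives $-H/\ns\to F+\Gamma$, and hence $\Delta_N\to\Delta$, in probability.

By Lemma~\ref{lem:regular}, $\sqrt{\ns/\ln N}\,\tilde\lambda$ is asymptotically independent of the restriction of the $\Pi_j$ to any bounded set. It is then asymptotically independent of the whole processes, since bounded functions of them can be approximated in $L^1$ by functions of such restrictions.

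Let $\varphi$ be a bounded continuous function of the triple in (iii), and use $\Phi=\varphi\,\ind\{K_N=n\}/n$ in Eq.~\ref{eq:count}. Lemma~\ref{lem:all} and the bound $\Delta_N\le C$ give
\[
 E\bigl(\varphi\,\ind\{K_N=n\}\bigr)\longrightarrow\frac1n\,E\bigl(\varphi(Z,F+\Gamma,\Omega)\,\Delta\,\ind\{K_*=n\}\bigr),
\]
with $Z$ independent of the $\Pi_j$. As $K_N$ is tight, this proves Eq.~\ref{eq:lawK} and the joint convergence. In particular $\Pr(K\ge1)=E(\Delta/K_*)>0$, because $\Delta>0$ near $\gamma=0$. The $O_p$ statements are transferred from $\Xi(\x)$ to $\x$ by taking $\Phi$ to be the indicator that the bound in question fails.
\end{proof}

\subsection{Samples without a maximum}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It suffices to show that $\Pr(K=n)>0$ with $n\ge1$ implies $\Pr(K\le n-1)>0$. The reason is that one additional event of small negative weight can destroy a maximum.

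Let $\cM^{(e)}$ be the set of maxima when the term of event $e$ is omitted and the other weights are kept. Call $e$ \emph{pivotal} if $x_e\in B_1$ and $\sqrt{\ns}|A(x_e;\lambda)|\le1$ for some $\lambda\in\cM^{(e)}$. Let $V$ be the number of pivotal events. By exchangeability,
\begin{align*}
 \Pr(K_N\le n-1)&\ge N\,E\Bigl(\frac{\ind\{N\text{ pivotal},\ K_N\le n-1\}}{V}\Bigr)\\
 &\ge\frac Nn\,E\sum_{\lambda\in\cM^{(N)}}\frac{\ind\{|\cM^{(N)}|=n,\ x_N\in B_1,\ \sqrt{\ns}|A(x_N;\lambda)|\le1,\ K_N\le n-1\}}{V}.
\end{align*}
Apply Lemma~\ref{lem:count} to the first $N-1$ events, conditionally on $x_N$ and all $y_e$. Then replace the integration variable $x_N$ by $\zeta=\sqrt{\ns}A(x_N;\tilde\lambda)$, and keep only the background part of the density of event $N$. This gives
\begin{equation}
 \Pr(K_N\le n-1)\ge(1-o(1))\frac{\beta_1}{n}\int_{|\zeta|\le1}E\Bigl(\Delta_{N-1}\frac{\ind\{|\cM^{(N)}|=n,\ K_N\le n-1\}}{V}\Bigr)\dd^2\zeta .
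 \label{eq:insert}
\end{equation}
On the right, $y_N$ has density $\pb$. The sample consists of the $N-1$ moved events and the added one, whose limiting weight $w=w(y_N)$ has law $\nu$.

The proof of Lemma~\ref{lem:local} treats the events near the zeros term by term. It therefore applies also to this sample, with limit $\ell^+(t)=\ell(t)+w\ln|\zeta+t_1|^2$, and to this sample with any one such event omitted. Up to an affine function, $\ell^+$ is given by Eq.~\ref{eq:ell} with the point $(\zeta,w)$ added to $\Pi_1$. The Mecke formula~\cite{last} implies that an almost sure property of a Poisson process survives the addition of almost every point. Hence Lemma~\ref{lem:limit}(a) holds for $\ell^+$, for almost all $(\zeta,w)$.

The maxima in $\cM^{(e)}$ for pivotal $e$ thus stay in one bounded set of $u$, and so the values $\zeta_e$ of pivotal events are bounded. Consequently $V$ is, with high probability, bounded by a finite random variable that does not depend on $N$.

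The event $\{\Delta>0,\ K_*=n\}$ has positive probability by Eq.~\ref{eq:lawK}. On it, Lemma~\ref{lem:limit}(c) and (A4) give a set of $(\zeta,w)$ of positive measure for which $\ell^+$ has at most $n-1$ maxima, all non-degenerate. As in the previous proof, the indicator in Eq.~\ref{eq:insert} tends to one there. By Fatou's lemma the right-hand side has a positive lower limit.
\end{proof}

\section{A weighted fit that stays regular}
\label{sec:repair}

Equation~\ref{eq:corrected} repairs the coverage of those fits that have a maximum. It does not help the other fits, and it does not remove the factor $\ln N$ from the variance. Both defects disappear if a known flat pedestal $q>0$ is added to the model and to the data. This amounts to replacing $\ln\cP$ by
\begin{equation}
 m(x;\lambda)=\ln\bigl(\cP(x;\lambda)+q\bigr)+q\int_X\ln\bigl(\cP(x';\lambda)+q\bigr)\dd x' .
 \label{eq:pedestal}
\end{equation}
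No background model is involved. Replacing the logarithm by a score with bounded influence is a familiar device in robust statistics~\cite{basu}, and the proof below is standard.

\begin{proposition}
Let $\lambda$ range over a compact set with $0$ in its interior, and let $\cP(\cdot;\lambda)$ define a different distribution from $\cP_0$ for $\lambda\ne0$. Let $\cP$ and its first three derivatives in $\lambda$ be continuous, let $F_q=\int\nabla\cP\,\nabla\cP^T/(\cP_0+q)\,\dd x$ be positive definite at $\lambda=0$, and assume (A4). Then, whatever the zeros of $\cP$, the sum $\sum_ew_em(x_e;\lambda)$ has a global maximum $\hat\lambda_q$, and
\[
 \hat\lambda_q=(\ns F_q)^{-1}\sum_ew_e\nabla m(x_e;0)+o_p(N^{-1/2})=O_p(N^{-1/2}).
\]
For fixed weights $\hat\lambda_q$ is asymptotically Gaussian, and the sandwich formula with $m$ in place of $\ln\cP$ is asymptotically correct.
\end{proposition}

\begin{proof}
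The function $m$ and its derivatives are bounded and continuous, so a global maximum exists. By the uniform law of large numbers, $\ns^{-1}\sum w_em$ converges uniformly to $\int(\cP_0+q)\ln(\cP+q)\,\dd x$, together with its first two derivatives. The integral of $\cP+q$ does not depend on $\lambda$. By Gibbs' inequality the limit is therefore maximal only at $\lambda=0$, where its gradient vanishes and its Hessian matrix is $-F_q$. This gives consistency. A Taylor expansion of the estimating equation and the central limit theorem for bounded variables give the remaining claims.
\end{proof}

For estimated weights the same expansion allows the estimating equations to be combined with those of the mass fit, as in Ref.~\cite{langenbruch}.

\section{Examples}
\label{sec:examples}

\subsection{One resonance interfering with a constant}

Let $x=(M^2,\cos\theta)$ consist of a squared two-body mass in a closed window and a helicity angle. Consider a vector resonance and a constant with free complex coupling $c$,
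\[
 A\propto c+\frac{\cos\theta}{M_0^2-M^2-iM_0\Gamma_0}.
\]
For $\im c\ne0$ this amplitude has a single zero, at
\[
 M^2=M_0^2-M_0\Gamma_0\frac{\re c}{\im c},\qquad\cos\theta=-M_0\Gamma_0\frac{|c|^2}{\im c}.
\]
If the window contains $M_0^2$ in its interior, the zero lies inside the phase space for a non-empty open set of couplings. It is simple, because multiplying by the denominator gives an affine function of $x$ with Jacobian of modulus $|\im c|$. Varying $c$ changes the amplitude at this point in every complex direction, so (A2) holds. The Fisher information is positive definite, since any change of $c$ gives a score that is singular at the zero. Theorem~\ref{thm:main} thus applies to one of the simplest amplitude fits.

\subsection{The size of the effect}

Closed expressions are obtained for $\cP(x;\lambda)\propto|x-\lambda|^2$ on the unit disc, with $x,\lambda\in\CC$ and a uniform background. Here $J_1=2/\pi$ and $\beta_1=\nb/(2\ns)$, while $F=4$ and $Q=2\pi$ are multiples of the unit matrix. Equation~\ref{eq:delta} becomes $\Delta=\max(0,1-|\gamma/\pi|^2)$. With $\kappa=\beta_1\langle|w|\rangle$, Eq.~\ref{eq:cauchy} gives $\Pr(|\gamma/\pi|>r)=\kappa/\sqrt{\kappa^2+r^2}$, and hence
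\[
 \Pr(K\ge1)\le E(K)=\int_0^12r\Bigl(1-\frac{\kappa}{\sqrt{\kappa^2+r^2}}\Bigr)\dd r=\bigl(\sqrt{1+\kappa^2}-\kappa\bigr)^2 .
\]

No choice of weight function makes $\kappa$ arbitrarily small. With $\rho=\sup\ps/\pb$ we have $1=\int w\,(\ps/\pb-\rho/2)\,\pb\,\dd y\le\langle|w|\rangle\rho/2$, so that
\[
 \kappa\ge\inf_y\frac{\nb\pb(y)}{\ns\ps(y)} .
\]
This is the background-to-signal ratio at the purest point of the mass spectrum. Take the mass model of App.~F of Ref.~\cite{langenbruch}, which has equal yields, a flat background, a Gaussian peak of width 23\,MeV and a window of 200\,MeV. Then $\kappa\ge0.288$, and \emph{in the limit at least 43\% of all samples have no maximum near the true value}. Even with a background of only 5\% of the signal at the top of the peak, this fraction exceeds 9\%.

For the remaining samples, each component of $\hat\lambda$ has asymptotic variance $\langle w^2\rangle\nb\ln N/(8\ns^2)$. The ratio $R$ of the sandwich variance to this value is random, and ranges over the whole interval $(1/4,\infty)$.

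\section{Conclusions}
\label{sec:conclusions}

This paper derives the asymptotic behaviour of \textit{sWeighted} Dalitz-plot fits when the amplitude has zeros that the fit can move. The usual theory does not carry over. A positive fraction of samples has no maximum near the true parameters, so fits can fail for statistical reasons even with a correct model and an ideal minimiser. In the other samples the variance acquires a logarithmic factor, and the sandwich formula misjudges it by a random factor. Equation~\ref{eq:corrected} gives correct coverage for these samples. The pedestal of Eq.~\ref{eq:pedestal} removes the problem altogether and is the preferable option.

The results are asymptotic, and the speed of convergence has not been studied. Phase spaces of more than two dimensions and models that violate (A2) are not covered. Densities that are bounded away from zero, for example through resolution effects or incoherent sums over spin states, remain subject to the regular theory of Ref.~\cite{langenbruch}.

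\appendix

\section{Completeness of the counting formula}
\label{app:all}

This appendix proves Lemma~\ref{lem:all}. Let $r_e$ be the distance from $x_e$ to the nearest zero $z_j(\lambda)$, and let $e_j$ be the event closest to $z_j(\lambda)$. A prime on a sum omits $e_1,\dots,e_k$. Separate these $k$ terms on both sides of Eq.~\ref{eq:harmonic} and use $|w|/r\le C\sqrt{|w|/r^2}$. The result is
\begin{equation}
 H\le0\quad\Longrightarrow\quad\max_j\frac{|w_{e_j}|}{r_{e_j}^2}\le C\Bigl(1+{\sum_e}'r_e^{-2}\Bigr).
 \label{eq:nearest}
\end{equation}

The $x_e$ have a bounded density. With high probability they therefore have the following properties.
\begin{itemize}
\item Each cell of a square grid of side $N^{-1/2}$ contains at most $\ln N$ events, and each cell of a grid of side $N^{-1/4}$ at most $C\sqrt N$. Both follow from binomial tail bounds.
\item No disc of radius $N^{-0.8}$ contains three events, since the expected number of such triples is $O(N^{-0.2})$.
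\item The events within $C\delta_N$ of a point $z_j$ are at least $1/(N\sqrt{\delta_N})$ apart, since the expected number of closer pairs is $O(\delta_N)$.
\end{itemize}
For every $|\lambda|<\delta_N$, the second closest event to $z_j(\lambda)$ is thus at distance at least $1/(2N\sqrt{\delta_N})$, and the third at distance at least $N^{-0.8}$. Use the fine grid up to distance $N^{-1/4}$ and the coarse grid beyond. For fixed $\eta>0$ this gives
\begin{align*}
 {\sum_e}'r_e^{-2}&\le C\bigl(N^2\delta_N+N^{1.6}\ln N\bigr)=o(N^2),\\
 {\sum_{r_e\le\eta}}'r_e^{-1}&\le C\bigl(N\sqrt{\delta_N}+N^{0.8}\ln N+\eta N\bigr).
\end{align*}
At a maximum, Eq.~\ref{eq:nearest} then yields $|w_{e_j}|/r_{e_j}=o(N)$. Hence, with high probability,
\begin{equation}
 \sum_{r_e\le\eta}|w_e|/r_e\le C\eta N\qquad\text{for all }\lambda\in\cM_N,
 \label{eq:ui}
\end{equation}
where $C$ does not depend on $\eta$.

By Eq.~\ref{eq:follow}, $|A_0(T_\lambda^{-1}x_e)|$ is comparable to $r_e$. Taking $\eta$ to be the diameter of $X$ shows that $T_\lambda^{-1}\x$ satisfies the second condition in Eq.~\ref{eq:good} if $C_0$ is large.

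For the first condition, compare $\tilde H(T_\lambda^{-1}\x,\mu)$, where $|\mu|\le\delta_N$, with $\tilde H(\x,0)$. Events farther than $\eta$ from all $z_j$ contribute $o(N)$ to the difference, because $\psi$ is uniformly continuous there. The other events contribute at most $C\eta N$ to either matrix, by Eq.~\ref{eq:ui} and the law of large numbers. As $\eta$ is arbitrary and $\tilde H(\x,0)/\ns\to-F$, the first condition holds as well.

Finally, $\tilde g(T_\lambda^{-1}\x,\lambda)=g(\x,\lambda)=0$. Hence $T_\lambda^{-1}\x\in\cG$.\qed

\section{Local approximation of the likelihood}
\label{app:local}

This appendix proves Lemma~\ref{lem:local}. Put $L=N^{0.1}$, and call an event \emph{near} if $|\zeta_e|\le L$ and \emph{far} otherwise. All bounds are uniform in $|\lambda|\le\delta_N^0$ and $|u|\le2\ln N$.

\paragraph{Coupling.} The near events form a binomial process, which is within total variation $O(L^2/N)$ of a Poisson process with the same intensity. In the variables $(\zeta_e,w(y_e))$ this intensity differs from that of the $\Pi_j$ by a total mass $O(L^3/\sqrt N)$. The two can therefore be made to coincide with high probability. We may also assume that there are at most $CL^2$ near events and that all have $|\zeta_e|\ge N^{-0.02}$.

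\paragraph{Near events.} By Eq.~\ref{eq:follow}, a near event in $B_j$ satisfies
\[
 \sqrt{\ns}\,A(T_\lambda x_e;\lambda+u/\sqrt{\ns})=\zeta_e+t_j+O(N^{-0.39}),\qquad\nabla A=a_j+O(N^{-0.39}).
\]
In case (a), its contribution to $G_N$ is therefore $2w(y_e)\re\bigl[a_j\bigl((\zeta_e+t_j)^{-1}-\zeta_e^{-1}\bigr)\bigr]$. The error is $O_p(N^{-0.33})$, also for the first derivative in $u$. This is the gradient of the corresponding term of $\ell$. The errors add up to $O_p(N^{-0.13})$.

\paragraph{Far events.} For a far event the same amplitude equals $A_0(x_e)(1+O(\ln N/L))$. Its term in $H$ thus differs from $w(y_e)\nabla^2\ln\cP(x_e;0)$ by $O_p(\ln N/L)\,|A_0(x_e)|^{-2}$. After division by $\ns$, these differences add up to $O_p(\ln^2N/L)$.

The sum $\ns^{-1}\sum_{\rm far}w(y_e)\nabla^2\ln\cP(x_e;0)$ has variance $O(L^{-2})$. The background does not contribute to its mean, which is $\int_{\rm far}\cP_0\nabla^2\ln\cP\,\dd x=-F+O(L^2/N)$. The far events therefore contribute $-F+O_p(\ln^2N/L)$ to $\partial G_N/\partial u$. Integrating from $u=0$, they contribute $-Fu+O_p(\ln^3N/L)$ to $G_N$.

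The points of $\Pi_j$ with $|\zeta|>L$ contribute $O_p(\ln N/L)$ to $\nabla^2\ell$, since $\sum w/\zeta^2$ and $\sum|\zeta|^{-3}$ over these points are both $O_p(1/L)$. They contribute $O_p(\ln^2N/L)$ to $\nabla\ell$. This proves (a).

\paragraph{The singularities.} With high probability the $O(\ln^2N)$ points of $\Pi_j$ in $|\zeta|\le C\ln N$ are at least $(\ln N)^{-2}$ apart. By (A4) they also have $|w|\ge(\ln N)^{-3}$. The right-hand side of Eq.~\ref{eq:nearest} is then $O_p(N\ln^6N)$. In case (b) its left-hand side is at least $N^{1.04}/(C\ln^3N)$, so $H\le0$ is impossible.\qed

\section{Properties of the limiting likelihood}
\label{app:limit}

This appendix proves Lemma~\ref{lem:limit}. Define the meromorphic functions
\[
 \alpha_j(t)=\sum_{\Pi_j}w\Bigl(\frac1{\zeta+t}-\frac1\zeta\Bigr),\qquad t\in\CC .
\]
The $j$th component of $\nabla\ell$ is $-(Qt)_j+2\overline{\alpha_j(t_j)}$. The Hessian form is $-\tau^TQ\tau+2\re\sum_j\alpha_j'(t_j)\tau_j^2$. An upper bound on $\nabla^2\ell$ therefore bounds every $|\alpha_j'(t_j)|$.

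\subsection{Absence of distant maxima}

The idea is that a large $\alpha_j$ with bounded $\alpha_j'$ requires a very close pair of points in a special position. Consider the shell $r\le|t|\le2r$, where $r$ runs over the powers of two. By the Borel--Cantelli lemma, almost surely the following holds for each $\Pi_j$ and all large $r$.
\begin{itemize}
\item Each unit square in $|\zeta|\le5r$ contains at most $r^{0.01}$ points.
\item No disc of radius $r^{-0.6}$ in this region contains three points, since the expected number of such triples is $O(r^{-0.4})$.
\item For each $t_0\in\mathbb Z+i\mathbb Z$ with $|t_0|\le3r$, the points with $|\zeta|>1$ and $|\zeta+t_0|>2$ contribute at most $r^{0.01}$ to $|\alpha_j(t_0)|$. This follows from Bernstein's inequality, as the sum is centred, has bounded terms and has variance $O(\ln r)$.
\end{itemize}
The points with $|\zeta|>4r$ contribute $O(1)$ to $\alpha_j'$ on $|t|\le3r$, because $\sum w/\zeta^2$ converges and $\sum_{|\zeta|>4r}|\zeta|^{-3}=O(1/r)$. By the first property, all points with $|\zeta+t|\ge1$ together contribute $O(r^{0.01}\ln r)$ to $\alpha_j'(t)$. This allows interpolation between lattice points. For all $|t_j|\le2r$ we obtain
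\begin{equation}
 |\alpha_j(t_j)-Y|\le r^{0.62},\qquad|\alpha_j'(t_j)+Y'|\le r^{1.22},\qquad
 Y=\sum_i\frac{w_i}{\eta_i},\quad Y'=\sum_i\frac{w_i}{\eta_i^2}.
 \label{eq:pair}
\end{equation}
Here $\eta_i=\zeta_i+t_j$, and $i$ runs over the at most two points with $|\eta_i|<r^{-0.6}$. These bounds remain valid if any one term $w/(\zeta+t_j)$ is removed, and so does the rest of the argument.

Put $l=r^{0.7}$, and cover the shell by cubes of side $l$ with centres $t^0\in l\,\mathbb Z^{2k}$. Let $\phi_j=\overline{(Qt^0)_j}/2$. Suppose that a cube contains a point of the shell with $|\nabla\ell|\le M$ and $\nabla^2\ell\le M$. By Eq.~\ref{eq:pair}, for each $j$ we then have $Y=\phi_j+O(l)$ and $Y'=O(r^{1.22})$.

Take $j$ with $|\phi_j|\ge C_1l$, where $C_1$ is large. A single point would give $|Y|^2\le C|Y'|$, which is too small, so there are two. Direct multiplication shows that their separation $d=\zeta_1-\zeta_2$ satisfies
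\[
 (Yd-\omega_+)(Yd-\omega_-)=(Y'\eta_1\eta_2)^2,\qquad\omega_\pm=w_1-w_2\pm2\sqrt{-w_1w_2}.
\]
The smaller $|\eta_i|$ is at most $C/|Y|$ and the larger is below $r^{-0.6}$, so $|Y'\eta_1\eta_2|\le Cl/|Y|$. For one choice of sign, $\Pi_j$ thus contains a pair with
\[
 |\zeta_1+t_j^0|\le Cl,\qquad|d-\omega_\pm/\phi_j|\le Cl/|\phi_j|^2 .
\]
The expected number of such pairs is $O\bigl((l/|\phi_j|)^4\bigr)$.

The $\Pi_j$ are independent. For a given cube, the probability that all required pairs exist is therefore at most $C\prod_j(1+|\phi_j|/l)^{-4}$. The vectors $\phi/l$ lie on a fixed lattice in $\CC^k$ and have length at least $r/(Cl)$. The sum over all cubes is hence $O(l^2/r^2)=O(r^{-0.6})$, which is summable over $r$. The Borel--Cantelli lemma proves (a).

\subsection{Non-degeneracy}

Fix $I\subset\{1,\dots,k\}$ and consider the stationary points with $t_j\ne0$ exactly for $j\in I$. They are stationary points of the restriction of $\ell$ to the variables $t_j$, $j\in I$. This restriction depends only on the $\Pi_j$ with $j\in I$.

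For each $j\in I$, condition on all of $\Pi_j$ except the positions of the two points closest to the origin. These positions have a conditional density. The complex derivative of $\alpha_j(t_j)$ with respect to such a position is $w\bigl(\zeta^{-2}-(\zeta+t_j)^{-2}\bigr)$. For $t_j\ne0$ it vanishes only at $t_j=-2\zeta$, and hence not for both points. The restricted gradient is thus a submersion as a function of $t$ and these positions. By Sard's theorem its zeros are almost surely non-degenerate, and so countable.

At each such zero, the determinant of the full Hessian matrix is a polynomial in $\gamma_j$, $j\notin I$. Its leading term is a non-zero multiple of $\prod_{j\notin I}|\gamma_j|^2$. These $\gamma_j$ have densities and are independent of the restriction, so the determinant is almost surely non-zero. By (a) the maxima form a compact set that avoids the singularities. As they are isolated, $K_*<\infty$. This proves (b).

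\subsection{Removal of a maximum}

Let $t^\epsilon$ be a maximum of $\ell(t)-\epsilon\ln|t_1|^2$. The condition on the Hessian matrix bounds $|\alpha_1'(t_1^\epsilon)+\epsilon/(t_1^\epsilon)^2|$. Since $\alpha_1'$ is bounded near the origin, it follows that $\epsilon/|t_1^\epsilon|^2\le C$. At $t^\epsilon$ the added term thus has a bounded Hessian matrix and a gradient of size $O(\sqrt\epsilon)$. By (a), as $\epsilon\to0$, the points $t^\epsilon$ converge along subsequences to a stationary point $t^*$ of $\ell$. By (b), $\tau=t^\epsilon-t^*=O(\sqrt\epsilon)$.

Suppose that $t_1^*=0$. Along the ray through $t^\epsilon$ the perturbed function is, up to a constant, $\chi(r)=\ell(t^*+r\tau)-2\epsilon\ln r$. At a maximum $\chi'(1)=0$ and $\chi''(1)\le0$. A Taylor expansion of $\ell$ about $t^*$ gives
\[
 \chi''(1)-\chi'(1)=4\epsilon+O(|\tau|^3)=4\epsilon+O(\epsilon^{3/2})>0,
\]
which is a contradiction.

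Hence $t_1^*\ne0$. Near $t^*$ the added term tends to zero together with its derivatives. So $t^*$ is a maximum of $\ell$ other than the origin, and the perturbed function has exactly one stationary point near it, which is non-degenerate. For small $\epsilon$ there are therefore at most $K_*-1$ maxima, all non-degenerate.

Now fix such an $\epsilon$ and let $(\zeta,w)\to(0,-\epsilon)$. The bound $|w|/|\zeta+t_1|^2\le C$, obtained as above, and part (a) keep the maxima in a compact set free of singularities. They accumulate only at the non-degenerate maxima just found, with at most one near each. This proves (c).\qed

\end{document}
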